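\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}

\title[Recursive mean-field optimal stopping]{Mean-field optimal stopping of a
recursive utility: A martingale approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the main theorem of Djehiche and Martini on
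time-inconsistent mean-field optimal stopping of a recursive utility: it is optimal
to stop when the continuous, square-integrable value-process $Y$ first meets the
reward $h(Y_t,\E[Y_t])$. We assume only that the Lipschitz constants of $h$ satisfy
$\gamma_1+\gamma_2<1$, in place of $\gamma_1^2+\gamma_2^2<1/16$. The proof uses optional
sampling and no approximation: it shows that $Y$ is the martingale of conditional
expectations of the final condition $\xi$. Such a value-process exists if and only
if $\xi\ge h(\xi,\E[\xi])$, and in that case every right-continuous square-integrable
solution of the associated $n$-particle system is within $O(1/n)$ of it in mean
square. Examples show that continuity cannot be dropped, that the hitting times of
the particles need not converge to that of $Y$, and that the analogous stopping rule
for diffusions can fail.
\end{abstract}

\maketitle
\tableofcontents

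\section{Introduction}

When the reward in an optimal stopping problem (OSP) involves the mean of the stopped
variable, dynamic programming is in general lost. The variance and mean-variance
problems of Pedersen \cite{Ped11} and Pedersen and Peskir \cite{PP16} are the standard
examples. Talbi, Touzi and Zhang \cite{TTZ21} recover a dynamic programming equation by
working with the law of the stopped process. If the reward involves only the marginal
laws of the unstopped process, the theory of Snell envelopes
\cite[Appendix D]{KS98} remains available. This is the setting of the mean-field
reflected BSDEs of Djehiche, Elie and Hamad\`ene \cite{DEH19} and Djehiche, Dumitrescu
and Zeng \cite{DDZ21}, and of the work of Cosso and Perelli \cite{CP25}.

Djehiche and Martini \cite{DM23} study a recursive problem of the first kind. Given a
final condition $\xi$ and a function $h$ with Lipschitz constants $\gamma_1,\gamma_2$
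in its two arguments, the value-process is a solution, in the space $\Sc^2_c$ of
continuous square-integrable processes, of
\begin{equation}\label{Y}
Y_t=\esssup_{\tau\in\Tc_t}\,\E\big[h(Y_\tau,\E[Y_\tau])\ind_{\{\tau<T\}}
+\xi\ind_{\{\tau=T\}}\,\big|\,\Fc_t\big],\qquad t\in[0,T].
\end{equation}
Their main result \cite[Theorem 3.4]{DM23} states that, if
$\gamma_1^2+\gamma_2^2<1/16$, the supremum defining $Y_0$ is attained at
\begin{equation}\label{tau}
\tau^*=\inf\{t\ge0:\ Y_t=h(Y_t,\E[Y_t])\}\wedge T.
\end{equation}
Their argument approximates $Y$ by $n$ interacting Snell envelopes. It then passes to
the limit in the value-processes (Theorem 3.3 there), in the hitting times
(Proposition 3.6) and in the stopped rewards. Its tools include exchangeability,
martingale representation and a law of large numbers in $C([0,T];\R)$. The
corrigendum \cite{DMc} reports that a law of large numbers was misstated in the first
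of these steps, and offers a new proof of that step based on an auxiliary sequence of
random variables. We know of no earlier proof that avoids the particle system.

In this note we prove the theorem directly, for the same process $Y$ and under the
weaker condition $\gamma_1+\gamma_2<1$ (Theorem \ref{main}). The idea is that
\eqref{Y} can be solved explicitly. Continuity of $Y$ at $T$ forces
\begin{equation}\label{C}
\xi\ge h(\xi,\E[\xi])\quad\text{a.s.}
\end{equation}
This inequality says that $\xi$ is bounded below by a certain constant, so it passes
to every conditional expectation of $\xi$. Stopping early therefore gains nothing, and
$Y_t=\E[\xi\,|\,\Fc_t]$. In particular $\E[Y_\tau]$ does not depend on $\tau$, and the
time-inconsistency disappears. The argument relies on two features of \eqref{Y}: $h$
does not depend on time, and there is no running reward.

One point in the formulation needs care. In \cite[Theorem 2.1]{DM23}, a solution in
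$\Sc^2_c$ is asserted to exist without condition \eqref{C}. We show that it exists
exactly when \eqref{C} holds (Theorem \ref{value}). Our proof thus covers every case in
which the process that \cite[Theorem 3.4]{DM23} refers to exists. If one admits
discontinuous solutions instead, the conclusion is false (Example \ref{ex-jump}).

Several ingredients come from earlier work. Condition \eqref{C} is a standing
hypothesis in \cite{DEH19} and, in a law-dependent form, in \cite{DDZ21}. For
particular functions $h$, the constraint $Y_t\ge h(Y_t,\E[Y_t])$ is rewritten as an
explicit lower barrier in \cite[Remark 3.1]{DEH19}. Step 3 of our proof is a one-sided
variant of the contraction estimates in \cite[Section 3]{DEH19}, where the condition
$\gamma_1+\gamma_2<1$ also appears. Bounding the value of an OSP by means of a
martingale is classical; see for instance \cite{Rog02}. What we add is the observation
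that these facts identify $Y$, and so make the limit procedure unnecessary.

Section \ref{sec-rec} contains the whole proof of the main theorem. The remaining
sections concern the other claims of \cite{DM23} and are not needed for it. In Section
\ref{sec-conv} the same argument gives \cite[Theorem 3.3]{DM23} with a rate, for any
right-continuous solution of the particle system in $\Sc^2$ and under \eqref{C}. We also
show there that \cite[Proposition 3.6]{DM23} does not hold as stated. Section
\ref{sec-sde} gives a counterexample to the non-recursive version for diffusions.
Numbered references to \cite{DM23} are to its version of March 17, 2023.

\subsection*{Notation}
Fix $T>0$ and a Brownian motion $W$ on a complete probability space
$(\Omega,\Fc,\P)$, with completed natural filtration $\F=(\Fc_t)_{t\in[0,T]}$.
\begin{itemize}
\item $\Tc_t$ denotes the $\F$-stopping times taking values in $[t,T]$.
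\item $\Sc^2$ denotes the progressively measurable processes $y$ with
$\E[\sup_{t\le T}|y_t|^2]<\infty$, and $\Sc^2_c$ those with continuous paths.
\item $\|\cdot\|_2$ is the norm of $L^2(\P)$.
\end{itemize}
We use the following textbook facts \cite{RY99}. For $\eta\in L^2(\P)$, the martingale
$N_t=\E[\eta\,|\,\Fc_t]$ has a continuous version, which we always choose, and
$N_0=\E[\eta]$. It satisfies $N_\tau=\E[\eta\,|\,\Fc_\tau]$ for $\tau\in\Tc_0$ (optional
sampling) and $\|\sup_t|N_t|\|_2\le2\|N_T\|_2$ (Doob's inequality).

\section{Optimal stopping of a recursive utility function}\label{sec-rec}

For $Y\in\Sc^2$ and $\tau\in\Tc_0$, write
\[
R_\tau(Y):=h(Y_\tau,\E[Y_\tau])\ind_{\{\tau<T\}}+\xi\ind_{\{\tau=T\}}.
\]
Equation \eqref{Y} then reads $Y_t=\esssup_{\tau\in\Tc_t}\E[R_\tau(Y)\,|\,\Fc_t]$, and a
stopping time $\tau$ is \emph{optimal} if $\E[R_\tau(Y)]=Y_0$.

\begin{assumption}\label{A}
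The final condition $\xi$ belongs to $L^2(\Fc_T)$. There are constants
$\gamma_1,\gamma_2\ge0$ with $\gamma:=\gamma_1+\gamma_2<1$ such that
\[
|h(y,z)-h(y',z')|\le\gamma_1|y-y'|+\gamma_2|z-z'|,\qquad y,y',z,z'\in\R.
\]
\end{assumption}

The hypotheses of \cite[Theorem 3.4]{DM23} imply Assumption \ref{A}, because
$\gamma_1^2+\gamma_2^2<1/16$ gives $\gamma<\sqrt2/4$. Set
\[
m:=\E[\xi],\qquad M_t:=\E[\xi\,|\,\Fc_t].
\]
As $\gamma_1<1$, the map $y\mapsto y-h(y,m)$ is an increasing bijection of $\R$. Let
$\ell$ be its zero. Then
\begin{equation}\label{ell}
h(y,m)\le y\iff y\ge\ell,\qquad\qquad h(y,m)=y\iff y=\ell .
\end{equation}

\subsection{Existence and uniqueness of the value-process}

\begin{theorem}\label{value}
Under Assumption \ref{A}, equation \eqref{Y} has a solution in $\Sc^2_c$ if and only if
\eqref{C} holds. In that case $M$ is the only such solution.
\end{theorem}

\begin{proof}
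\emph{Step 1: under \eqref{C}, $M$ is a solution.} By \eqref{ell}, condition \eqref{C}
means that $\xi\ge\ell$. Hence $M_\tau\ge\ell$ for every $\tau\in\Tc_0$, that is,
\begin{equation}\label{key}
h(M_\tau,m)\le M_\tau .
\end{equation}
Since $\E[M_\tau]=m$, this gives $R_\tau(M)\le M_\tau$, with equality for $\tau=T$. By
optional sampling, $M$ solves \eqref{Y}.

\smallskip
\emph{Step 2: if $Y\in\Sc^2_c$ is a solution, then $Y\ge M$ and \eqref{C} holds.}
Clearly $Y_T=\xi$, and the choice $\tau=T$ in \eqref{Y} gives $Y\ge M$. The choice
$\tau=t<T$ gives $Y_t\ge h(Y_t,\E[Y_t])$. As $t\uparrow T$, we have $Y_t\to\xi$ almost
surely and in $L^1$, so \eqref{C} follows.

\smallskip
\emph{Step 3: this solution equals $M$.} Let $N\in\Sc^2_c$ be a martingale with
$Y-M\le N$. One such martingale is $N_t=\E[\sup_s(Y_s-M_s)\,|\,\Fc_t]$. For
$\tau\in\Tc_t$ we have $0\le Y_\tau-M_\tau\le N_\tau$, and therefore
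$0\le\E[Y_\tau]-m\le N_0$. The Lipschitz property and \eqref{key} yield
\[
R_\tau(Y)\le M_\tau+\gamma_1N_\tau+\gamma_2N_0 .
\]
(On $\{\tau=T\}$ this holds because $R_\tau(Y)=M_\tau$ and $N\ge0$.) Conditioning on
$\Fc_t$ and taking the essential supremum over $\tau$, we get
\[
Y_t-M_t\le\gamma_1N_t+\gamma_2N_0 .
\]
By continuity this holds for all $t$ simultaneously. So $Y-M$ is dominated by a new
martingale in $\Sc^2_c$, whose mean is $\gamma N_0$. After $k$ repetitions we obtain
$0\le\E[Y_t-M_t]\le\gamma^kN_0$. Letting $k\to\infty$ gives $Y=M$.
\end{proof}

\subsection{Optimality of the hitting time}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold and let $Y\in\Sc^2_c$ solve \eqref{Y}. Then the stopping
time $\tau^*$ in \eqref{tau} is optimal.
\end{theorem}

\begin{proof}
By Theorem \ref{value}, $Y=M$, so $\E[Y_t]=\E[Y_{\tau^*}]=m$ for all $t$. By continuity
of the paths, $h(M_{\tau^*},m)=M_{\tau^*}$ on $\{\tau^*<T\}$. On $\{\tau^*=T\}$ we have
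$\xi=M_{\tau^*}$. Thus $R_{\tau^*}(Y)=M_{\tau^*}$, and $\E[R_{\tau^*}(Y)]=m=Y_0$.
\end{proof}

In \cite[Theorem 3.4]{DM23} the result is stated for each of a sequence of copies
$(W^i,\xi^i)$ of the data. This is Theorem \ref{main} applied to each copy, so the proof
of that theorem is complete. We also obtain all the optimal stopping times.

\begin{corollary}\label{all}
In the setting of Theorem \ref{main}, $\tau^*=\inf\{t\ge0: M_t=\ell\}\wedge T$, and
$\tau\in\Tc_0$ is optimal if and only if $\tau\ge\tau^*$ a.s.
\end{corollary}

\begin{proof}
The formula for $\tau^*$ follows from \eqref{ell}. Since $R_\tau(M)\le M_\tau$, the time
$\tau$ is optimal if and only if $M_\tau=\ell$ a.s.\ on $\{\tau<T\}$. This forces
$\tau\ge\tau^*$. The converse holds because the nonnegative martingale $M-\ell$ stays at
zero once it has reached zero.
\end{proof}

The continuity of $Y$, which is part of its definition in \cite{DM23}, cannot be
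dispensed with.

\begin{example}\label{ex-jump}
Take $h\equiv0$ and $\xi=W_T$, so that \eqref{C} fails. The right-hand side of \eqref{Y}
does not involve $Y$, and for $t<T$ it equals $\E[W_T^+\,|\,\Fc_t]$. The upper bound is
clear. For the lower bound, fix $s\in[t,T)$, and let $\tau=T$ on $\{W_s>0\}$ and $\tau=s$
otherwise. Then
\[
\E[W_T\ind_{\{\tau=T\}}\,|\,\Fc_t]=\E[W_s^+\,|\,\Fc_t]\longrightarrow
\E[W_T^+\,|\,\Fc_t]\quad\text{in $L^1$ as }s\uparrow T.
\]
The right-continuous solution $Y$ is therefore strictly positive on $[0,T)$, and it jumps
at $T$ on $\{W_T<0\}$. Hence $\tau^*=T$, with expected reward $0<\E[W_T^+]=Y_0$.
\end{example}

\section{Convergence results}\label{sec-conv}

Let $W^1,W^2,\dots$ be independent Brownian motions with completed filtrations $\F^i$
and corresponding sets of stopping times $\Tc^i_t$. Let $\xi^i\in L^2(\Fc^i_T)$ have the
law of $\xi$, and put $M^i_t=\E[\xi^i\,|\,\Fc^i_t]$. Under Assumption \ref{A} and
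\eqref{C}, Theorem \ref{value} shows that the value-process associated with
$(W^i,\xi^i)$ is $Y^i=M^i$. A bar will denote the average over the indices $1,\dots,n$.
The particle system of \cite{DM23} is
\begin{equation}\label{Yn}
Y^{i,n}_t=\esssup_{\tau\in\Tc^i_t}\,\E\big[h(Y^{i,n}_\tau,\bar Y^n_\tau)
\ind_{\{\tau<T\}}+\xi^i\ind_{\{\tau=T\}}\,\big|\,\Fc^i_t\big],\qquad 1\le i\le n,
\end{equation}
where $Y^{i,n}$ is $\F^i$-adapted and $\bar Y^n=\frac1n\sum_{j=1}^nY^{j,n}$.

\subsection{Convergence of the particle system}

We do not discuss the solvability of \eqref{Yn}. The following estimate applies to any
right-continuous solution in $\Sc^2$, and in particular to the solutions in $\Sc^2_c$
considered in \cite[Theorem 3.3]{DM23}.

\begin{theorem}\label{conv}
Let Assumption \ref{A} and \eqref{C} hold, and let $Y^{1,n},\dots,Y^{n,n}$ be
right-continuous processes in $\Sc^2$ that solve \eqref{Yn}. Then
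\[
\max_{1\le i\le n}\E\Big[\sup_{t\in[0,T]}|Y^{i,n}_t-Y^i_t|^2\Big]
\le\frac{4\gamma_2^2}{(1-\gamma)^2}\,\frac{\Var(\xi)}{n}.
\]
\end{theorem}

\begin{proof}
We repeat Step 3 above. Let $\Gc_t=\Fc^1_t\vee\dots\vee\Fc^n_t$. By independence, each
$\F^j$-martingale is a $(\Gc_t)$-martingale. The choice $\tau=T$ in \eqref{Yn} gives
$Y^{j,n}\ge M^j$.

Suppose that $Y^{j,n}-M^j\le N^j$ for every $j$, where $N^j$ is a continuous
square-integrable $\F^j$-martingale. To begin with, we may take
$N^j_t=\E[\sup_s(Y^{j,n}_s-M^j_s)\,|\,\Fc^j_t]$. Set
\[
a:=\max_j\|N^j_T\|_2,\qquad
\eta^i:=\gamma_1N^i_T+\gamma_2\bar N_T+\gamma_2|\bar\xi-m|.
\]
For $\tau\in\Tc^i_t$, the Lipschitz property and \eqref{key}, applied to $M^i$, bound the
reward in \eqref{Yn} by
\[
M^i_\tau+\gamma_1N^i_\tau+\gamma_2\bar N_\tau+\gamma_2|\bar M_\tau-m|
\le M^i_\tau+\E[\eta^i\,|\,\Gc_\tau].
\]
The last inequality uses optional sampling and Jensen's inequality. Since
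$\Fc^i_t\subset\Gc_\tau$, we deduce that $Y^{i,n}_t-M^i_t\le\E[\eta^i\,|\,\Fc^i_t]$. By
right-continuity this holds for all $t$ simultaneously.

We have found a new family of dominating martingales, for which $a$ is replaced by at
most
\[
\max_i\|\eta^i\|_2\le\gamma a+\delta,\qquad \delta:=\gamma_2\sqrt{\Var(\xi)/n}.
\]
After $k$ repetitions, Doob's inequality gives
\[
\Big\|\sup_t\,(Y^{i,n}_t-M^i_t)\Big\|_2\le2\Big(\gamma^ka+\frac{\delta}{1-\gamma}\Big).
\]
It remains to let $k\to\infty$.
\end{proof}

\subsection{The optimal stopping times need not converge}

According to \cite[Proposition 3.6]{DM23}, the stopping times
\[
\hat\tau^{i,n}=\inf\big\{t\ge0:\ Y^{i,n}_t=
\E[h(Y^{i,n}_t,\bar Y^n_t)\,|\,\Fc^i_t]\big\}\wedge T
\]
converge in probability to the hitting time $\hat\tau^i$ given by \eqref{tau} for $Y^i$.
This can fail even when all the value-processes are continuous.

\begin{example}\label{ex-times}
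Let $\sigma^i=\inf\{t\ge0: W^i_t=-1\}$, and take
\[
\xi^i=1+W^i_{\sigma^i\wedge T},\qquad h(y,z)=-\tfrac15|z-1|.
\]
With $\gamma_1=1/10$ and $\gamma_2=1/5$ we have $\gamma_1^2+\gamma_2^2<1/16$. Here $m=1$,
$\ell=0$ and $M^i_t=1+W^i_{\sigma^i\wedge t}\ge0$. So \eqref{C} holds, and
$\hat\tau^i=\sigma^i\wedge T$ by Corollary \ref{all}. Because $h\le0\le M^i$, the unique
solution of \eqref{Yn} is $Y^{i,n}=M^i$.

Let $n\ge2$. By independence, the obstacle of the $i$th particle is $\psi(t,M^i_t)$, where
\[
\psi(t,x)=-\frac15\,\E\Big|\frac1n\Big(x+\sum_{j\ne i}M^j_t\Big)-1\Big|.
\]
For $t>0$ the sum is not a.s.\ constant, so $\psi(t,x)<0\le M^i_t$ for every $x$. At
$t=0$ we have $\psi(0,1)=0<1=M^i_0$. Thus $\hat\tau^{i,n}=T$ for all $n\ge2$, and
\[
\P\big(|\hat\tau^{i,n}-\hat\tau^i|>T/2\big)=\P(\sigma^i<T/2)>0
\]
does not depend on $n$.
\end{example}

\section{Optimal stopping of mean-field SDEs}\label{sec-sde}

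Sections 4 and 5 of \cite{DM23} assert that the same stopping rule is optimal for the
non-recursive problem
\[
Y_t=\esssup_{\tau\in\Tc_t}\,\E\big[h(X_\tau,\E[X_\tau])\ind_{\{\tau<T\}}
+\xi\ind_{\{\tau=T\}}\,\big|\,\Fc_t\big].
\]
There $X$ solves an SDE with Lipschitz coefficients, and $h$ is either Lipschitz or equal
to $(x-z)^2$. The proposed time is $\inf\{t\ge0: Y_t=h(X_t,\E[X_t])\}\wedge T$. Our proof
does not extend to this problem, since the obstacle is no longer a function of $Y$. In
this generality the assertion is in fact false.

\begin{example}
Let $X_t=t$ (drift $1$, diffusion coefficient $0$), $\xi=0$ and $h(x,z)=|x-z|^p$ with
$p\in\{1,2\}$. The reward is $|\tau-\E[\tau]|^p\ind_{\{\tau<T\}}$, so $Y_t\le(T-t)^p$.

Fix $0<t<u<T$ and $k\ge2$, and partition $\Omega$ into $k$ events of $\Fc_t$ of
probability $1/k$. For each such event $A$, the stopping time
$\tau=t\ind_A+u\ind_{A^c}$ shows that $Y_t\ge(1-1/k)^p(u-t)^p$ on $A$. Letting
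$k\to\infty$ and $u\uparrow T$, we find $Y_t=(T-t)^p$ for $0<t\le T$. The same stopping
times show that $Y_0>0$.

On the other hand, $h(X_t,\E[X_t])=0$ for all $t$. The proposed time is therefore $T$,
and its expected reward is $0<Y_0$.
\end{example}

\end{document}
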